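\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithmic,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nB}[1]{\|#1\|_{B}}
\newcommand{\done}{\hfill$\blacksquare$}
\newcommand{\SSM}{\textsf{SSM}}
\newcommand{\ASM}{\textsf{ASM}}
\newcommand{\RND}{\textsf{RND}}
\newcommand{\ARB}{\textsf{ARB}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}
\title{Correction of Pooling Matrix Errors without Clean Pools:\\ The Optimal Number of Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compressed sensing based group testing, the loads of $s$ defective samples among $p$ are inferred from $n$ pooled tests. Mistakes in the laboratory make the pooling matrix that was used differ from the one that was prescribed. Banerjee, Srivastava, Saunderson and Rajwade showed that such errors can be corrected from $O(s^2\log p)$ tests if the faulty pools are known, and from $O((s+r)^2\log p)$ tests if $r$ unknown pools are faulty. In this paper, we determine the optimal number of tests for random single or adjacent bit-flips. If a fraction $\zeta\in[0,1]$ of the pools is faulty, this number is of order
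$s\log p/\log s+s\min\{(1-\zeta)^{-1},\log s\}$.
Our decoder is not told which pools are faulty, and all of them may be. The matching lower bound holds even if the faulty pools are known and there is no noise. A polynomial-time version of the decoder uses $O(s\log p)$ tests for every fixed $\zeta<1$, and $O(s^2\log p)$ tests when no pool is clean. Both versions attain the best possible error exponent. We also give guarantees for a small constant fraction of non-random bit-flips or permutation errors.
\end{abstract}

\section{Introduction}

\subsection{Group Testing}
Group testing \cite{Dorfman} finds the few defective members of a population by testing mixtures of samples. In its quantitative form, sample $j$ carries a load $\beta^*_j\ge0$, and only $s$ of the $p$ loads are non-zero. The pools are the rows $b_i$ of a matrix $B\in\{0,1\}^{n\times p}$, and test $i$ returns a noisy version of $b_i\beta^*$. Recovering $\beta^*$ is then a compressed sensing problem. For binary loads, no noise and $s$ a fixed power of $p$, the information-theoretic number of tests is of order $s\log(p/s)/\log s$ \cite{FL}.

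\subsection{Errors in Group Membership Specifications}
The matrix $\widetilde B$ that a technician actually implements may differ from $B$. Following \cite{BSSR}, we call such a discrepancy a \emph{model mismatch error} (MME), and consider three kinds.

\head{Bit-flips:} In the single switch model (\SSM), one entry of a row is flipped. In the adjacent switch model (\ASM), two unequal, cyclically adjacent entries of a row are exchanged.

\head{Permutation Errors:} The results of some pools are recorded under the labels of other pools.

\subsection{Existing Methods for Detecting and Correcting MMEs}
The closest work is that of Banerjee, Srivastava, Saunderson and Rajwade \cite{BSSR}, which builds on their detection method \cite{BSSR24}. They estimate $\beta^*$ from the clean pools. They then replace each suspect row by the allowed perturbation with the smallest absolute prediction error (APE). Their Theorem~1 assumes that the faulty pools have been located and number fewer than $n/2$. It also assumes that competing perturbations change the test value by at least $2(k+1)\sigma$, where $\sigma$ is the noise level and $k\ge3$. It states that $O(s^2\log p)$ tests correct a given row with failure probability at most $3(e^{-k^2/2}+p^{-2})$. If the $r$ faulty pools have not all been located, their Remark~5 requires $n\gtrsim(s+r)^2\log p$, which forces $r\lesssim\sqrt n$.

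An MME can also be treated as an outlier in the response. Convex estimators tolerate a small fraction of adversarial outliers with a sample size nearly linear in $s$ \cite{DT,KP}. Sparse regression with permuted labels is studied in \cite{ZL}. If the outliers are symmetric and independent of the design, a fraction $\alpha$ of clean responses suffices when $n\gtrsim\alpha^{-2}s\log p$ \cite{dOrsi}. The gap between $\alpha^{-1}$ and $\alpha^{-2}$ in the noiseless problem is examined in \cite{DGKLP}. The error caused by a bit-flip, however, is not independent of the design, since its sign is determined by the flipped entry. Moreover, these results need clean responses to estimate $\beta^*$ to within the noise level, which is the accuracy used in correction. Flips in all pools are allowed in \cite{HK}, but the loads there are binary and the flips are not recovered.

\subsection{Contributions of this paper}
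Let at most $\zeta n$ pools be faulty, and put
\begin{equation}\label{eq:nstar}
n_*\triangleq \frac{s\log p}{\log s}+s\min\Big\{\frac1{1-\zeta},\ \log s\Big\}.
\end{equation}
We show that $\Theta(n_*)$ tests are sufficient (Theorem~\ref{th:main}) and necessary (Theorem~\ref{th:lower}) to correct random bit-flips, for every $\zeta\in[0,1]$. The orders of magnitude compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
 & fixed $\zeta<1$ & every pool faulty\\\hline
\cite{BSSR}, faulty pools known & $s^2\log p$ (for $\zeta<1/2$) & no guarantee\\
\cite{BSSR}, faulty pools unknown & only for $r\lesssim\sqrt n$ & no guarantee\\\hline
this paper, polynomial time & $s\log p$ & $s^2\log p$\\
this paper, optimal & $s\log p/\log s$ & $s\log p/\log s+s\log s$\\\hline
\end{tabular}
\end{center}

Two observations make clean pools unnecessary. First, a flip of sample $j$ can only add its load if $b_{ij}=0$, and only subtract it if $b_{ij}=1$. Each pool therefore has its own random set of possible errors, and this set cannot be aligned with a shifted set generated by a wrong signal. Second, the pools to which the largest load was wrongly added form an upper envelope of the data. A linear program can fit this envelope.

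\head{Notations:} We write $[n]=\{1,\dots,n\}$, $e_j$ for a unit vector and $\one$ for the all-ones vector. The vector $u_T$ agrees with $u$ on $T$ and vanishes elsewhere. $Q$ is the standard normal upper tail function, logarithms are natural, and $1/0=\infty$.

\section{Techniques for Correction of MMEs}

\subsection{Problem Setup}
The entries of $B$ are i.i.d.\ Bernoulli$(\theta)$, with $\theta\in(0,1)$ fixed. The signal $\beta^*\ge0$ has support $S$ of size $s\ge2$. We observe $B$ and
\[
z_i=\tilde b_i\beta^*+\eta_i=b_i\beta^*+\delta_i+\eta_i,\qquad i\in[n],
\]
where the $\eta_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $(B,\widetilde B)$. An MME is \emph{effective} if $\delta_i\neq0$. The set $\mathcal C_i$ consists of $b_i$ and its perturbations under the MME model, so that $\tilde b_i\in\mathcal C_i$.

\begin{definition}[Separated pools]
Pool $i$ is \emph{$\Delta$-separated} if, for every $\bar b\in\mathcal C_i$, the quantity $|(\bar b-\tilde b_i)\beta^*|$ is either zero or at least $\Delta$.\done
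\end{definition}

\begin{definition}[Correction]
A row $\hat b_i\in\mathcal C_i$ \emph{corrects} pool $i$ if $\hat b_i\beta^*=\tilde b_i\beta^*$ and, in case $\delta_i=0$, also $\hat b_i=b_i$.\done
\end{definition}

Assumptions A1--A2 of \cite{BSSR} amount to separation with $\Delta=2(k+1)\sigma$ and with no ties. In that case, correction of an effective MME means $\hat b_i=\tilde b_i$. We allow ties because flips of non-defective samples have no effect on the tests. We study two settings.

\head{Random bit-flips (\RND):} The model is \SSM\ or \ASM. The $s$ non-zero loads and the number $0$ are pairwise at least $\Delta$ apart. For \ASM, no two defective samples are adjacent. An unknown set $\mathcal R$ of at most $\zeta n$ \emph{faulty} pools is fixed independently of $B$, and the other pools are \emph{clean}. Each faulty pool independently receives a uniformly random effective perturbation, if it has one.

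Every pool is then $\Delta$-separated. For \SSM, the condition on the loads is what A1--A2 require when they are imposed on every effective flip that can occur. Flips that are uniform over all $p$ positions are included for \SSM, by letting $\mathcal R$ be the set of pools in which a defective sample is hit.

\head{Arbitrary errors (\ARB):} There is no condition on the loads, and one of the following holds.
\begin{itemize}
\item[(a)] The members of $\mathcal C_i$ differ from $b_i$ in at most two entries. The row $\tilde b_i$ is an arbitrary function of $i$, $b_i$, $\beta^*$ and a random seed independent of $(B,\eta)$.
\item[(b)] $\tilde b_i=b_{\pi(i)}$ for a permutation $\pi$ independent of $(B,\eta)$, the set $\mathcal C_i$ consists of all rows of $B$, and $\Delta^2\ge\sigma^2\log n$.
\end{itemize}
The decoder knows the setting and the parameters $\theta$, $s$, $\sigma>0$, $\Delta$ and $\zeta$.

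\subsection{Algorithm: Estimation from a Block of Pools}\label{sec:est}
Consider a block of $n'$ pools. Under a signal $\beta$, the errors that at most one flip can cause in a row $b$ form the set
\[
A_\beta(b)\triangleq\{0\}\cup\{(1-2b_l)\beta_l:l\in[p]\}.
\]
In the spirit of consensus fitting \cite{FB}, we count the pools of the block that $\beta$ explains with no flip, and with at most one flip:
\[
F_0(\beta)\triangleq\#\{i:|z_i-b_i\beta|\le\sigma\},\qquad
F_1(\beta)\triangleq\#\{i:\operatorname{dist}(z_i-b_i\beta,A_\beta(b_i))\le\sigma\}.
\]
Let $\mathcal B$ be the set of non-negative $s$-sparse vectors whose non-zero entries, together with $0$, are pairwise at least $\Delta/2$ apart. Call $\beta$ \emph{admissible} if $\beta\in\mathcal B$ and $F_1(\beta)\ge n'/2$. Set $w=1$ if $1-\zeta<1/\log s$, and $w=0$ otherwise.

\head{Selection from a list:} In setting \RND, the block estimate maximizes $F_0+wF_1$ over the admissible members of a list (it is $0$ if there are none). In setting \ARB, it maximizes $F_0$ over the list. We use two lists. The \emph{exhaustive list} consists of all $s$-sparse vectors. The \emph{LP list} has polynomial size and is built as follows.

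\head{Construction of the LP list:} Let $I_0$ be the whole block and $U_0=\emptyset$. For $j\in[p]$, define
\begin{align*}
\SSM:&\quad I_j=\{i:b_{ij}=0\},&&U_j=\{j\},\\
\ASM:&\quad I_j=\{i:b_{ij}=0,\ b_{i,j-1}=b_{i,j+1}=1\},&&U_j=\{j-1,j,j+1\}.
\end{align*}
An index $j\ge1$ is a guess for the position of the largest load. In setting \ARB, only $j=0$ is used. Let $\ell_\tau(x)=x_+-\tau x$. For each $j$, each $\tau\in\{0,\frac1{2n'},\frac2{2n'},\dots,1\}$ and each $\lambda\in[n']$, solve the $\ell_1$-penalized quantile regression \cite{BC}
\begin{equation}\label{eq:LP}
(\hat\mu,\hat u)\in\arg\min_{\mu,\ u:\,u_{U_j}=0}\ \sum_{i\in I_j}\ell_\tau\big(z_i-\mu-(b_i-\theta\one^\top)u\big)+\lambda\big(|\mu|+\|u\|_1\big).
\end{equation}
This is a linear program. Let $T\subseteq U_j^c$ index the entries of $\hat u$ of largest magnitude, with $|T|=s$ if $j=0$ and $|T|=s-1$ otherwise. Put $h_0=\hat\mu-\theta\one^\top\hat u_T$, and add to the list the vectors
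\begin{equation}\label{eq:round}
\hat u_T+\frac{h}{\theta|T|}\one_T+(h_0-h)e_j .
\end{equation}
For $j=0$ we take $h=h_0$, and the last term is absent. For $j\ge1$, $h$ runs over the multiples of $\sigma/n'$ in $[-n'\sigma,n'\sigma]$.

\subsection{Algorithm: Correction of MMEs}
The correction step is the APE rule of \cite{BSSR}, applied to a median of five predictions. With the LP list, Alg.~\ref{alg} runs in time polynomial in $n$ and $p$.

\begin{algorithm}[h]
\caption{Correction of MMEs without a detection stage}\label{alg}
\begin{algorithmic}[1]
\STATE Choose five disjoint blocks of $n'=\lfloor n/5\rfloor$ pools uniformly at random.
\STATE Compute the block estimates $\hat\beta^{(1)},\dots,\hat\beta^{(5)}$ as in Sec.~\ref{sec:est}.
\FOR{$i\in[n]$}
\STATE For $\bar b\in\mathcal C_i$, let $d(\bar b)=|z_i-\operatorname{median}_t\bar b\hat\beta^{(t)}|$.
\STATE If $d(b_i)<\Delta/2$, set $\hat b_i=b_i$. Otherwise let $\hat b_i$ minimize $d$ over $\mathcal C_i$.
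\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
All proofs are in the supplementary material. For a set $\mathcal I\subseteq[n]$ of pools, our bound on the failure probability is
\begin{equation}\label{eq:fail}
f(\mathcal I)\triangleq 8|\mathcal I|\exp\Big(-(1-\varepsilon)\frac{\Delta^2}{8\sigma^2}\Big)+\frac1{p^2}.
\end{equation}

\subsection{Correction with Any Fraction of Faulty Pools}
\begin{theorem}\label{th:main}
For all $\theta,\varepsilon\in(0,1)$ there is a constant $C_0$ with the following property. Consider setting \RND\ with any $\zeta\in[0,1]$. Let $s\ge C_0$ and $\Delta\ge4\sigma$. If $1-\zeta<1/\log s$, let also $\Delta\ge C_0\sigma$. Then, for every $\mathcal I\subseteq[n]$, Alg.~\ref{alg} corrects all pools in $\mathcal I$ with probability at least $1-f(\mathcal I)$ in each of the following cases:
\begin{enumerate}
\item[(1)] It uses the exhaustive list, and $n\ge C_0n_*$.
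\item[(2)] It uses the LP list, and $n\ge C_0\min\{(1-\zeta)^{-2},s\}\,s\log p$.\done
\end{enumerate}
\end{theorem}

\head{Remarks:}
\begin{enumerate}
\item For fixed $k\ge3$, take $\Delta=2(k+1)\sigma$ and $\varepsilon=1/(k+1)$. Then $f(\{i\})\le2e^{-k^2/2}+p^{-2}$, which is smaller than both failure probabilities in Theorem~1 of \cite{BSSR}.
\item If $s$ is a fixed power of $p$, then $n_*$ is of order $s$ for every fixed $\zeta<1$, and of order $s\log s$ for $\zeta=1$.
\item No upper bound on the loads is assumed.
\end{enumerate}

\subsection{Lower Bounds}
\begin{theorem}\label{th:lower}
For every $\theta\in(0,1)$ there is a constant $c_0>0$ with the following property. Consider setting \RND\ with $s\ge1/c_0$, $p\ge3s$ and $r=|\mathcal R|=\lfloor\zeta n\rfloor\ge1$. Let the loads be $\Delta,2\Delta,\dots,s\Delta$, placed at positions divisible by $3$. The following hold for every decoder, even one that knows $\mathcal R$.
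\begin{enumerate}
\item[(1)] If $n\le c_0n_*$, then for each $i\in\mathcal R$ there is a placement of the loads for which pool $i$ is corrected with probability at most $1/2$. This is true for every $\sigma\ge0$.
\item[(2)] Even if $\beta^*$ is known, each faulty pool is left uncorrected with probability at least $c_0Q(\Delta/2\sigma)$. All pools are corrected with probability at most $\exp(-c_0rQ(\Delta/2\sigma))$.\done
\end{enumerate}
\end{theorem}

\head{Remarks:}
\begin{enumerate}
\item The order of $n_*$ is thus optimal for Bernoulli designs, jointly in $s$, $p$ and $\zeta$. Knowledge of the faulty pools saves at most a constant factor.
\item The exponent $\Delta^2/8\sigma^2$ in \eqref{eq:fail} cannot be improved. For fixed $\zeta>0$, correction of the whole matrix has a sharp threshold at $\Delta=\sigma\sqrt{8\log n}$.
\end{enumerate}

\subsection{Correction of Arbitrary Errors}
\begin{theorem}\label{th:arb}
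For all $\theta,\varepsilon\in(0,1)$ there is a constant $C_0$ with the following property. In setting \ARB, let $r$ be the number of effective MMEs, and let $\mathcal I\subseteq[n]$. The probability that $r\le n/C_0$ and Alg.~\ref{alg} fails to correct some $\Delta$-separated pool in $\mathcal I$ is at most $f(\mathcal I)$ in each of the following cases:
\begin{enumerate}
\item[(1)] It uses the exhaustive list, all non-zero loads are at least $\sigma$, and $n\ge C_0s\log p/\log s$.
\item[(2)] It uses the LP list, and $n\ge C_0s\log p$.\done
\end{enumerate}
\end{theorem}

\head{Remarks:}
\begin{enumerate}
\item Result (2) replaces the requirement $n\gtrsim(s+r)^2\log p$ of \cite{BSSR} by $n\gtrsim s\log p+r$, for every $s\ge2$. Its estimation step is close to known results on robust regression \cite{DT,KP}.
\item In two respects \cite{BSSR} is more general. Its algorithm does not use $s$ or $\Delta$. Its theorem also allows any finite sets $\mathcal C_i$, including permutation errors with $\Delta^2<\sigma^2\log n$.
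\end{enumerate}

\section{Conclusions}
Random bit-flips in a pooling matrix can be corrected without a detection stage and without any clean pool, and \eqref{eq:nstar} gives the required number of tests up to constants. Our decoder attains this number by exhaustive search. Whether it can be attained in polynomial time remains open. We have not optimized the constants or evaluated the algorithms numerically.

\section*{Supplementary Material: Proof of Theoretical Results}

\subsection*{A. Conventions}
Except in the proof of Theorem~\ref{th:lower}, we rescale so that $\sigma=1$. The positive constants $c,C$ depend only on $\theta$ and $\varepsilon$, and may change from line to line. The constant $C_0$ is chosen last. ``W.h.p.'' means with failure probability at most $4p^{-10}$. Each block uses at most ten such statements, so their total failure probability is at most $200p^{-10}\le p^{-2}$. Lemmas~\ref{le:mean}--\ref{le:LP} are stated and proved in Part~E.

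For a generic row $b$, let
\[
\nB{v}^2\triangleq E(bv)^2=\theta(1-\theta)\|v\|_2^2+\theta^2(\one^\top v)^2 .
\]
Then $\|v\|_2\le C\nB v$ and $|E\,bv|\le\nB v$. By Hoeffding's lemma, $bv-E\,bv$ is sub-Gaussian with variance proxy $\|v\|_2^2/4$. Hence $E(bv)^4\le C\nB v^4$, and the Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
P(|bv|\ge\nB v/2)\ge c .
\end{equation}

Both models of setting \RND\ have the following description. Let $\chi_l=1-2b_l$. For $j\in S$, let $\nu_j=1$ under \SSM. Under \ASM, let $\nu_j\in\{0,1,2\}$ be the number of neighbours of $j$ whose bit differs from $b_j$. Put $N=\sum_{j\in S}\nu_j\le2s$. Given $b$, a faulty pool has $\delta=\chi_j\beta_j^*$ with probability $\nu_j/N$, and it has $\delta=0$ if $N=0$. We have $EN\ge cs$, and $N$ depends on at most $3s$ bits with bounded differences. By McDiarmid's inequality,
\begin{equation}\label{eq:spread}
N\ge cs\quad\text{and}\quad\max_j\nu_j/N\le C/s,\qquad\text{except with probability }e^{-cs}.
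\end{equation}

\subsection*{B. Proof of Theorem~\ref{th:main}}
\head{Reduction to estimation:} Let $v^{(t)}=\hat\beta^{(t)}-\beta^*$. For $\bar b\in\mathcal C_i$,
\[
z_i-\operatorname{median}_t\bar b\hat\beta^{(t)}=(\tilde b_i-\bar b)\beta^*+\operatorname{median}_t(\eta_i-\bar bv^{(t)}).
\]
A $\Delta$-separated pool is therefore corrected whenever
\begin{equation}\label{eq:med}
|\operatorname{median}_t(\eta_i-\bar bv^{(t)})|<\Delta/2\quad\text{for all }\bar b\in\mathcal C_i .
\end{equation}
Condition on the choice of blocks, and fix three blocks that do not contain $i$. Their estimates are independent of $(b_i,\eta_i)$. For fixed $v$ with $\nB v\le\rho$, every $\bar b\in\mathcal C_i$ satisfies $|\eta_i-\bar bv|\le|\eta_i-b_iv|+\sqrt2\|v\|_2$. So, for $\Delta\ge1$ and a small enough constant $\rho=\rho(\theta,\varepsilon)<1$,
\[
P\Big(\max_{\bar b\in\mathcal C_i}|\eta_i-\bar bv|\ge\frac\Delta2\Big)\le2\exp\Big(-\frac{(\Delta/2-C\rho)^2}{2+C\rho^2}\Big)\le2e^{-(1-\varepsilon)\Delta^2/8}.
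\]
The median of five numbers lies between the smallest and the largest of any three. Hence the probability that all $\nB{v^{(t)}}\le\rho$ and \eqref{eq:med} fails is at most $6e^{-(1-\varepsilon)\Delta^2/8}$. By a union bound over $\mathcal I$, it remains to show that all $\nB{v^{(t)}}\le\rho$ with probability at least $1-p^{-2}$.

We now work in one block and write $n$ for its size, which changes $C_0$ by a constant factor. Let $m$ be its number of clean pools and let $\alpha=1-\zeta$. By the Chernoff bound for sampling without replacement, $m\ge\alpha n/2$ w.h.p.\ whenever $\alpha n\ge C\log p$.

Take $\gamma$ and $\rho'$ from Lemma~\ref{le:mean}. Call an $s$-sparse vector $\beta$ \emph{far} if $\nB{\beta-\beta^*}\ge\rho$, and \emph{close} if $\nB{\beta-\beta^*}\le\rho'$. We decrease $\rho'$ so that close vectors satisfy $\|\beta-\beta^*\|_\infty\le1$. Since $\Delta\ge4$, they then have support $S$ and lie in $\mathcal B$. The next two steps use only $n\ge C_0n_*/2$, which holds in both cases of the theorem.

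\head{Admissible vectors have almost the right support:} Let $\mathcal S$ be the family of $s$-sets that miss fewer than $s^{0.9}$ elements of $S$. Since $|\mathcal S|\le\sum_{k<s^{0.9}}p^{2k}$, we have
\begin{equation}\label{eq:d}
D\triangleq\log|\mathcal S|+\log p\le Cs\log p/\log^2s .
\end{equation}
Let $\beta$ be supported on an $s$-set $S'\notin\mathcal S$. Consider a pool with no flip, or with a flip at a prescribed index $j$. Condition on its noise and on its bits outside $S\setminus(S'\cup\{j\})$. This fixes $A_\beta(b)$, which has at most $s+1$ points. The residual $z-b\beta$ is a constant plus a Bernoulli sum of at least $s^{0.9}-1$ separated loads. By Lemma~\ref{le:LO}, the pool is counted by $F_1(\beta)$ with probability at most $Cs\cdot s^{-1.35}$. By \eqref{eq:spread}, a bound $q=Cs^{-0.35}$ then holds for faulty pools too.

Apply Lemma~\ref{le:comp} to the $s$-sets outside $\mathcal S$, with $M=\lceil n/4\rceil$. The probability that some such $\beta$ has $F_1(\beta)\ge n/2$ is at most $p^s(4en)^ss^{-n/16}$. This is at most $p^{-10}$, because $n\ge(C_0/2)s\log p/\log s$ and $p\ge s$. So w.h.p.\ every admissible vector is supported on a member of $\mathcal S$.

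\head{Close vectors beat admissible far vectors:} Let $g_0=1-2Q(1)>0.68$.

Suppose $w=1$. Then $n\ge cC_0(s\log s+D)$. By Lemma~\ref{le:VC}, w.h.p.\ $F_0$ and $F_1$ are within $\gamma n$ of their means, uniformly over vectors supported on members of $\mathcal S$. By Lemma~\ref{le:mean}, the mean contribution of each pool to $F_0+F_1$ is larger by at least $5\gamma$ at a close vector than at a far vector in $\mathcal B$. So the close vector has the larger score.

Suppose $w=0$. Then $\alpha\ge1/\log s$, and \eqref{eq:nstar} and \eqref{eq:d} give $m\ge\alpha n/2\ge cC_0(s+D)$. By Lemmas~\ref{le:mean}(a) and~\ref{le:VC}, w.h.p.\ the clean pools contribute to $F_0$ at least $(g_0-2\gamma)m$ at every close vector, and at most $(g_0-7\gamma)m$ at every admissible far vector. For the faulty pools, use Lemma~\ref{le:comp} with $M=\lceil\gamma m\rceil$ and with $q=C/s$ from Lemma~\ref{le:mean}(b). Here $enq/M\le s^{-1/2}$. They therefore contribute less than $s+M\le3\gamma m$, except with probability
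\[
|\mathcal S|\exp\Big(s\log s+s\log\frac{4en}{s}-\frac M2\log s\Big)\le p^{-10}.
\]
The inequality holds because $M\log s\ge c\max\{n,\,C_0s\log s\}$ and $n\ge cC_0(s+D)$. Again the close vector has the larger score.

It now suffices to show that the list contains an admissible close vector.

\head{Proof of Result (1):} The exhaustive list contains $\beta^*$. It is admissible w.h.p., by Lemma~\ref{le:mean}(c) and Hoeffding's inequality.

\head{Proof of Result (2):} Here $n\ge C_0s\log p$. By Lemmas~\ref{le:mean}(c) and~\ref{le:VC}, w.h.p.\ every close vector has $F_1\ge(g_0-2\gamma)n\ge n/2$ and is admissible.

Let $j$ be either $0$ or the position of the largest load. With the convention $\beta_0^*=0$, put $u^*=\beta^*-\beta_j^*e_j$ and $\mu^*=\beta_j^*+\theta\one^\top u^*$. For $i\in I_j$,
\[
z_i=\mu^*+(b_i-\theta\one^\top)u^*+\xi_i,\qquad\xi_i=\delta_i-\beta_j^*+\eta_i .
\]
Suppose that a solution of \eqref{eq:LP} is within Euclidean distance $\varrho$ of $(\mu^*,u^*)$. Then $\|\hat u_T-u^*\|_2\le2\varrho$ and $|h_0-\beta_j^*|\le4\varrho\sqrt s$. So one of the allowed values of $h$ has $|h_0-h-\beta_j^*|\le\varrho$ and $|h|\le5\varrho\sqrt s$. The vector $u=\hat u_T+h\one_T/(\theta|T|)$ satisfies
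\[
\|u-u^*\|_2\le C\varrho,\qquad|\theta\one^\top(u-u^*)|=|(\hat\mu-\mu^*)-(h_0-h-\beta^*_j)|\le2\varrho .
\]
Hence \eqref{eq:round} is close if $\varrho=c\rho'$. We now verify the hypotheses of Lemma~\ref{le:LP} for this $\varrho$ and one of the two choices of $j$. The symbols $q_i,V_0,V_1,\kappa$ are those of the lemma.

\emph{Clean pools as anchors.} Take $j=0$. A clean pool has $q_i=1/2$. A faulty pool with $N>0$ has $q_i=N^+/N$, where $N^+=\sum_{l\in S}\nu_lQ(-\chi_l\beta_l^*)$. Let $\bar q=EN^+/EN$. The variable $N^+-\bar qN$ has mean zero, and its variance is at most $Cs$ by the Efron--Stein inequality. With \eqref{eq:spread}, this gives $\operatorname{Var}q_i\le C/s$. Thus $V_0\le n$ and $V_1\le Cn/\sqrt s$.

Consequently, for a large constant $C_1$, the lemma applies if $\alpha\ge C_1/\sqrt s$, since then $n\ge C_0\alpha^{-2}s\log p$ and $m\ge\alpha n/2$. It also applies whenever $m\ge n/2$.

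\emph{Faulty pools as anchors.} In the remaining case, $\alpha<C_1/\sqrt s$ and at least half of the pools are faulty. Then $n\ge C_0C_1^{-2}s^2\log p$. Also $w=1$, so that $\Delta\ge C_0$. Let $j$ be the position of the largest load, and condition on $I_j$. W.h.p.\ it contains at least $cn$ faulty pools. The bits outside $U_j$ remain i.i.d.

A faulty pool in $I_j$ has $\nu_j/N\ge1/s$, whatever its other bits are. We may thus generate its flip by first tossing an independent coin, which selects $j$ with probability $1/s$. The selected pools have $\xi_i=\eta_i$, and they serve as anchors. W.h.p.\ there are at least $cn/s$ of them.

The $(k+1)$th largest load is at most $\beta_j^*-k\Delta$. So a faulty pool in $I_j$ satisfies
\[
0\le q_i-\frac{\nu_j}{2N}\le\frac2N\sum_{k\ge1}Q(k\Delta)\le\frac{Ce^{-\Delta^2/2}}{N}.
\]
On $I_j$, the number $\nu_j$ is constant and $N\ge1$. Moreover $EN\ge cs$, $\operatorname{Var}N\le Cs$ and $P(N<EN/2)\le e^{-cs}$. Hence $E(1/N-1/EN)^2\le Cs^{-3}$. A clean pool has the constant value $q_i=Q(\beta_j^*)\le Q(s\Delta)\le1/s$. Altogether,
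\[
V_0\le\frac{Cn}{s},\qquad V_1\le\frac{Cn}{s}\big(s^{-1/2}+e^{-\Delta^2/2}\big).
\]
For large $C_0$, Lemma~\ref{le:LP} applies with $\lceil cn/s\rceil$ anchors. This completes the proof.\done

\subsection*{C. Proof of Theorem~\ref{th:lower}}
\head{Proof of Result (1):} Let $L_k$ be the position of the load $k\Delta$, and let $L=(L_1,\dots,L_s)$. We use two priors.
\begin{itemize}
\item Under the first, $L$ is a uniformly random sequence of distinct multiples of $3$ in $[p]$. Put $K=\lfloor p/3\rfloor$.
\item For the second, put $K=\lfloor\sqrt s/2\rfloor$ and split $[s]$ into intervals of lengths between $K$ and $2K$. Let $L_k=3\pi(k)$, where $\pi$ is uniform among the permutations that preserve each interval.
\end{itemize}
In both cases each $L_k$ is uniform on at least $K$ values. Also $\sum_kH(L_k)-H(L)\le s$, because $a^t/(a(a-1)\cdots(a-t+1))\le t^t/t!\le e^t$ for $t\le a$.

Let $y_l=\tilde b_l\beta^*$ for $l\ne i$, let $y_i=b_i\beta^*$, and put $Y=(B,y)$. If pool $i$ is flipped at $L_k$ and is corrected, then $L_k$ is the only multiple of $3$ at which $\hat b_i$ and $b_i$ differ. Suppose the flip in pool $i$ is forced to occur at $L_k$. The data are then a function of $Y$, the bit $b_{i,L_k}$ and independent noise. By Fano's inequality, the decoder finds $L_k$ with probability at most $(I(L_k;Y)+2\log2)/\log K$. Subadditivity of conditional entropy gives $\sum_kI(L_k;Y)\le I(L;Y)+s$. With \eqref{eq:spread}, we obtain
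\begin{equation}\label{eq:fano}
P(\text{pool $i$ is corrected})\le e^{-cs}+C\,\frac{I(L;Y)/s+3}{\log K}.
\end{equation}

Each $y_l$ takes at most $s^2$ values. So $I(L;Y)\le2n\log s$ under the first prior.

For the second prior, let $\beta^0$ be the signal for which $\pi$ is the identity. Then $\one^\top(\beta^*-\beta^0)=0$ and $\|\beta^*-\beta^0\|_2\le s\Delta$. So $(y_l-b_l\beta^0)/\Delta$ is an integer with second moment at most $3s^2$. This implies
\[
H(y_l\mid b_l)\le\tfrac12\log\big(2\pi e(3s^2+\tfrac1{12})\big)\le\log s+C .
\]
For a faulty pool $l\ne i$, distinct flipped samples give distinct values, so $H(y_l\mid b_l,L)\ge\log s-C$ by \eqref{eq:spread}. The rows are independent given $L$. Therefore
\[
I(L;Y)\le\sum_lI(L;y_l\mid b_l)\le Cn+\big((1-\zeta)n+2\big)\log s .
\]

If $n\le c_0n_*$, then $n$ is at most $2c_0$ times one of the two terms of \eqref{eq:nstar}. Under the corresponding prior, the right side of \eqref{eq:fano} is at most $e^{-cs}+C(c_0+1/\log s)$. This is at most $1/2$ for small $c_0$.

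\head{Proof of Result (2):} Pair the loads $(2k-1)\Delta$ and $2k\Delta$, for $k\le s/2$. With probability at least $c$, the two samples of a pair have the same bit in $b_i$ and both have $\nu_j\ge1$. Each is then flipped with probability at least $1/(2s)$, and the two resulting Gaussian means differ by $\Delta$. The two error probabilities of any test between these means add up to at least $2Q(\Delta/2\sigma)$. Summing over the pairs proves the first claim.

Given $\beta^*$ and $\mathcal R$, the pools are independent. The largest probability of correcting all of them is thus the product of the largest individual probabilities, which proves the second claim.\done

\subsection*{D. Proof of Theorem~\ref{th:arb}}
We may assume $\Delta\ge1$, since otherwise $f(\mathcal I)>1$ for non-empty $\mathcal I$.

\head{Reduction to estimation:} In case (a), the reduction of Part~B applies after conditioning on the seed.

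In case (b), condition on $\pi$. For each $l$, at least three blocks contain neither $l$ nor $\pi^{-1}(l)$, and their estimates are independent of $b_l$. If $\rho$ is small enough, Hoeffding's inequality gives $P(|b_lv|\ge\varepsilon\Delta/4)\le2e^{-2\Delta^2}$ whenever $\nB v\le\rho$. So the probability that all $\nB{v^{(t)}}\le\rho$ and \eqref{eq:med} fails is at most
\[
6ne^{-2\Delta^2}+P\big(|\eta_i|\ge(1-\varepsilon/2)\Delta/2\big)\le8e^{-(1-\varepsilon)\Delta^2/8},
\]
where we used $\Delta^2\ge\log n$.

\head{Estimation:} Work in one block, again of size $n$. Let $F_0^\circ$ be the score computed from the responses $b_i\beta^*+\eta_i$. On the event that $r$ is as small as stated, $|F_0-F_0^\circ|\le r\le\gamma n$.

Suppose $n\ge Cs\log p$. Apply Lemmas~\ref{le:mean}(a) and~\ref{le:VC} to $F^\circ_0$, over all supports. W.h.p., $F_0\ge(g_0-3\gamma)n$ at close vectors and $F_0\le(g_0-6\gamma)n$ at far vectors. The LP list contains a close vector, by the last assertion of Lemma~\ref{le:LP} and the analysis of \eqref{eq:round} in Part~B. This proves Result (2). It also proves Result (1) when $s$ is bounded by a constant.

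For larger $s$ in Result (1), the same bounds on $F_0$ hold over supports in $\mathcal S$, by \eqref{eq:d}. For the other supports, Lemma~\ref{le:LO} shows that a pool is counted by $F_0^\circ$ with probability at most $Cs^{-0.45}$. As in Part~B, Lemma~\ref{le:comp} then gives $F_0^\circ<n/2$ on these supports w.h.p. So $\beta^*$ has a larger score than every far vector.\done

\subsection*{E. Auxiliary Lemmas}
\begin{lemma}[Expected scores]\label{le:mean}
For every $\rho\in(0,1)$ there are $\gamma\in(0,0.01)$ and $\rho'\in(0,\rho)$ for which the following hold. Here $P_0$ and $P_1$ are the probabilities that a given pool is counted by $F_0(\beta)$ and $F_1(\beta)$. Statements (b)--(d) refer to setting \RND\ with $\Delta\ge4$.
\begin{enumerate}
\item[(a)] For a clean pool, $P_0\le g_0-8\gamma$ if $\beta$ is far, and $P_0\ge g_0-\gamma$ if $\beta$ is close.
\item[(b)] For a faulty pool, $P_0\le C/s$ for every $\beta$.
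\item[(c)] For every pool, $P_1\ge g_0-\gamma$ if $\beta$ is close.
\item[(d)] Let $s$ and $\Delta$ exceed a constant depending on $\theta$ and $\rho$, and let $\beta\in\mathcal B$ be far. Then $P_1\le g_0+\gamma$ for a clean pool, and $P_1\le g_0-8\gamma$ for a faulty pool.
\end{enumerate}
\end{lemma}

\head{Proof of Lemma~\ref{le:mean}:} Let $v=\beta-\beta^*$ and $g(x)=P(|\eta+x|\le1)$. The function $g$ is even and decreases in $|x|$. It satisfies
\[
g_0-x^2\le g(x)\le g_0-c\min\{x^2,1\}.
\]
We take $\gamma$ to be a small multiple of $\rho^2$, and $\rho'$ a small multiple of $\sqrt\gamma$.

A clean pool has $P_0=Eg(bv)$, so (a) follows from \eqref{eq:PZ}. Given $b$, the intervals $bv-\chi_j\beta_j^*+[-1,1]$, $j\in S$, are disjoint, so (b) follows from \eqref{eq:spread}. A pool flipped at $j$ is counted by $F_1$ if $|\eta-bv-\chi_jv_j|\le1$. Hence $P_1\ge g_0-C\nB v^2$, which gives (c).

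For (d), note that the points of $A=\{0\}\cup\{\pm\beta_l:l\in[p]\}$ are at least $\Delta/2$ apart. Each non-zero point equals $\omega\beta_l$ for a unique sign $\omega$ and index $l$, and it lies in $A_\beta(b)$ exactly when $\chi_l=\omega$. All points of $A_\beta(b)$ other than a nearest one are at least $\Delta/4$ away from $\delta-bv$. Hence
\begin{equation}\label{eq:P1}
P_1\le E\,g\big(\operatorname{dist}(\delta-bv,A_\beta(b))\big)+2Q(\Delta/4-1).
\end{equation}
This settles the case of a clean pool.

For a faulty pool, we claim that the following holds for all $b$ outside a set of probability $Cs^2e^{-cs}$. \emph{For every real $x$ with $|x|\ge\rho/2$, at least $cs$ indices $j\in S$ satisfy}
\begin{equation}\label{eq:unmatched}
\nu_j\ge1\quad\text{and}\quad\operatorname{dist}(\chi_j\beta_j^*-x,A_\beta(b))\ge\rho/2 .
\end{equation}

Fix $x$ first. For $j\in S$ and a sign $\omega$, let $a(j,\omega)$ be the point of $A$ at distance less than $\rho/2$ from $\omega\beta_j^*-x$, if there is one. By separation this point is unique, and the partial map $a$ is injective. We cannot have both $a(j,+1)=\beta_j$ and $a(j,-1)=-\beta_j$, since adding the two inequalities would give $|x|<\rho/2$. So we can choose a sign $\omega_j$ for which $a(j,\omega_j)$ is undefined or differs from $\omega_j\beta_j$. Discard the index $j$, if any, with $a(j,\omega_j)=0$. For each other $j$, let $E_j$ be the event that
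\begin{itemize}
\item $\chi_j=\omega_j$;
\item $\chi_l=-\omega$, in case $a(j,\omega_j)$ is defined and equals $\omega\beta_l$;
\item under \ASM, a chosen neighbour $j'\ne l$ of $j$ has $\chi_{j'}=-\omega_j$.
\end{itemize}
If $l=j$, then $\omega=-\omega_j$ by the choice of $\omega_j$, so these conditions are consistent. Thus $P(E_j)\ge\min\{\theta,1-\theta\}^3$. The event $E_j$ implies \eqref{eq:unmatched}, because the only point of $A$ that could violate it is absent from $A_\beta(b)$.

The events $E_j$ involve at most $3s$ bits. By injectivity, each bit occurs in at most five of them. By McDiarmid's inequality, at least $cs$ of them occur, except with probability $e^{-cs}$. Finally, the events depend on $x$ only through the map $a$. That map is determined by the membership of $x$ in $O(s^2)$ intervals, so it takes $O(s^2)$ values as $x$ varies. A union bound proves the claim.

Since the claim holds for all $x$ at once, we may take $x=bv$. By \eqref{eq:PZ}, $|bv|\ge\rho/2$ with probability at least $c$. Each index in \eqref{eq:unmatched} is flipped with conditional probability at least $1/(2s)$. So \eqref{eq:P1} yields
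\[
P_1\le g_0-c\rho^2\big(c-Cs^2e^{-cs}\big)+2Q(\Delta/4-1),
\]
which proves (d).\done

\begin{lemma}[Anti-concentration]\label{le:LO}
Let $x_1,\dots,x_k\ge1$, let $b_1,\dots,b_k$ be i.i.d.\ Bernoulli$(\theta)$, and let $J$ be an interval of length $2$. Then $P(\sum_lb_lx_l\in J)\le Ck^{-1/2}$. If the $x_l$ are also pairwise at least $1$ apart, the bound improves to $Ck^{-3/2}$.
\end{lemma}

\head{Proof of Lemma~\ref{le:LO}:} For uniform signs in place of the $b_l$, these bounds are theorems of Erd\H os \cite{Erdos} and Hal\'asz \cite{Halasz}; see \cite[Theorems 1.2 and 6.1]{NV} with $d=1$. An affine change of variables and a covering of the interval give them for fair bits. A Bernoulli$(\theta)$ bit is a fair bit with probability $2\min\{\theta,1-\theta\}$, and a constant otherwise. Except with probability $e^{-ck}$, at least $ck$ of the bits are fair. Condition on which bits these are.\done

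\begin{lemma}[Uniform deviations]\label{le:VC}
Let $\mathcal F$ be a family of $s$-sets, and compute the scores on $m\ge s$ independent pools. W.h.p., for all $\beta$ supported on a member of $\mathcal F$,
\begin{align*}
|F_0(\beta)-EF_0(\beta)|&\le C\sqrt{m\big(s\log(2em/s)+\log|\mathcal F|+\log p\big)},\\
|F_1(\beta)-EF_1(\beta)|&\le C\sqrt{m\big(s\log(4em)+\log|\mathcal F|+\log p\big)}.
\end{align*}
\end{lemma}

\head{Proof of Lemma~\ref{le:VC}:} Fix the data and a support. The set of counted pools is determined by the membership of $\beta\in\mathbb R^s$ in $M$ half-spaces, where $M=2m$ for $F_0$ and $M=2m(s+1)$ for $F_1$. There are at most $(eM/s)^s$ membership patterns. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables bound the expected supremum. McDiarmid's inequality adds $C\sqrt{m\log p}$. See \cite{BLM} for these inequalities, none of which requires identically distributed pools.\done

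\begin{lemma}[Rarely counted pools]\label{le:comp}
Let $F$ be $F_0$ or $F_1$, computed on at most $n$ independent pools, and let $\mathcal F$ be a family of $s$-sets. Suppose that for every $\beta$ supported on a member of $\mathcal F$, each pool is counted with probability at most $q$. Then, for every integer $M\ge1$, the probability that some such $\beta$ has $F(\beta)\ge s+M$ is at most $|\mathcal F|(4en)^s(enq/M)^M$.
\end{lemma}

\head{Proof of Lemma~\ref{le:comp}:} We use a sample compression argument \cite{FW}. Fix a support. For each pool counted at $\beta$, choose a flip (or no flip) that explains it. This gives two linear inequalities per pool, which together define a non-empty polyhedron in $\mathbb R^s$. All these pools are also counted at the point $\beta^\circ$ of the polyhedron with least Euclidean norm.

By the KKT conditions and Carath\'eodory's theorem, $\beta^\circ$ is the least-norm solution of at most $s$ of the inequalities. An inequality is labelled by a pool, a flip and a side. There are at most $2n(s+1)$ labels, and hence at most $(4en)^s$ sets of at most $s$ labels. For a fixed set of labels, $\beta^\circ$ depends on at most $s$ pools. The other pools are independent of it, and at least $M$ of them are counted with probability at most $\binom nMq^M\le(enq/M)^M$.\done

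\begin{lemma}[Quantile regression with anchors]\label{le:LP}
Let $z_i=a_ix^*+\xi_i$ for $i\in I$, where $|I|\le n$ and $\|x^*\|_0\le s+1$. The pairs $(a_i,\xi_i)$ are independent. Each row $a_i$ consists of a $1$ followed by the same number, at most $p$, of i.i.d.\ centered Bernoulli$(\theta)$ entries. Suppose that $\xi_i=\eta_i$ on a set of \emph{anchor} rows, where the design, the standard normal variables $\eta_i$ and the anchor set are independent. Suppose also that there are at least $m$ anchors, except with probability $p^{-10}$. Put
\[
q_i=P(\xi_i>0\mid a_i),\qquad V_0=\sum_iEq_i,\qquad V_1=\sum_i\sqrt{\operatorname{Var}q_i}.
\]
For every $\varrho\in(0,1]$ there is $\kappa=\kappa(\theta,\varrho)>0$ with the following property. If
\[
V_1\le\kappa m\quad\text{and}\quad(V_0+m)s\log p\le\kappa m^2,
\]
then there are $\tau\in\{0,\frac1{2n},\dots,1\}$ and $\lambda\in[n]$ such that w.h.p.\ every minimizer of $\sum_i\ell_\tau(z_i-a_ix)+\lambda\|x\|_1$ is within Euclidean distance $\varrho$ of $x^*$. If $m=|I|$, this remains true when up to $\kappa m$ responses are changed arbitrarily.
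\end{lemma}

\head{Proof of Lemma~\ref{le:LP}:} As in \cite{dOrsi}, the curvature of the loss comes from a subset of the rows, and the other rows enter only through the gradient. Let $s'=s+1$ and
\[
\mathcal K=\{v:\|v\|_2\le\varrho,\ \|v\|_1\le4\varrho\sqrt{s'}\}.
\]
Let $f_i$ be $1$-Lipschitz functions with $f_i(0)=0$, where $f_i$ may depend on $\eta_i$. Symmetrization, the contraction principle and McDiarmid's inequality \cite{BLM} show that, for a sum over $m$ rows and except with probability $p^{-10}$,
\begin{equation}\label{eq:lip}
\sup_{v\in\mathcal K}\Big|\sum_i\big(f_i(a_iv)-Ef_i(a_iv)\big)\Big|\le C\varrho\sqrt{ms\log p}\le C\sqrt\kappa\,m .
\end{equation}
Put $R(\xi,y)=(\xi-y)_+-\xi_++y1\{\xi>0\}\ge0$ and $G=\sum_i(1\{\xi_i>0\}-\tau)a_i$. The increase of the unpenalized loss from $x^*$ to $x^*+v$ is
\[
\Lambda(v)=-Gv+\sum_iR(\xi_i,a_iv).
\]

\emph{Curvature.} The function $R(\xi,\cdot)$ is $1$-Lipschitz, and
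$ER(\eta,y)=\int_0^{|y|}(\frac12-Q(t))\,dt\ge c\min\{y^2,1\}$.
We have $\theta(1-\theta)\|v\|_2^2\le E(a_iv)^2\le\|v\|_2^2$ and $E(a_iv)^4\le C\|v\|_2^4$. By the Paley--Zygmund inequality, $ER(\eta,a_iv)\ge c_1\|v\|_2^2$ on $\mathcal K$, for some $c_1=c_1(\theta)\in(0,1)$. Keeping only $m$ anchors and using \eqref{eq:lip}, we get $\sum_iR(\xi_i,a_iv)\ge c_1m\|v\|_2^2-C\sqrt\kappa\,m$ on $\mathcal K$.

\emph{Gradient.} Choose $\tau$ within $1/(2n)$ of $V_0/|I|$. Then
\[
EG=\sum_iE[(q_i-Eq_i)a_i]+(V_0-|I|\tau)(1,0,\dots,0),
\]
and the Cauchy--Schwarz inequality gives $|EGv|\le(V_1+1)\|v\|_2$. Each coordinate of $G$ is a sum of independent terms bounded by $1$, with total variance at most $2V_0+1$. By Bernstein's inequality, $\|G-EG\|_\infty\le C(\sqrt{V_0\log p}+\log p)$ except with probability $p^{-10}$. Hence $|Gv|\le C\sqrt\kappa\,m$ on $\mathcal K$. For small $\kappa$, we conclude that
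\begin{equation}\label{eq:growth}
\Lambda(v)\ge c_1m\|v\|_2^2-c_1m\varrho^2/16\qquad\text{for all }v\in\mathcal K .
\end{equation}

\emph{Changed responses.} Changing $z_i$ alters $\Lambda(v)$ by at most $|a_iv|$. Let $m=|I|$. For every $t>0$, the total alteration on $\mathcal K$ is at most
\[
\kappa mt+\sum_{i\in I}(|a_iv|-t)_+\le\kappa mt+m\varrho^2/t+C\sqrt\kappa\,m,
\]
by \eqref{eq:lip}. For $t=32/c_1$ and small $\kappa$, this is at most $c_1m\varrho^2/16$. So in all cases \eqref{eq:growth} holds with $8$ in place of $16$.

\emph{Conclusion.} Since $s\log p\le\kappa m$, there is $\lambda\in[n]$ with $c_1m\varrho/8\le\lambda\sqrt{s'}\le c_1m\varrho/4$. On $\mathcal K$ we have $\|x^*+v\|_1-\|x^*\|_1\ge\|v\|_1-2\varrho\sqrt{s'}$. The penalized objective therefore increases from $x^*$ to $x^*+v$ by at least
\[
c_1m\|v\|_2^2+\lambda\|v\|_1-3\lambda\varrho\sqrt{s'} .
\]
This is positive if $\|v\|_2=\varrho$ or $\|v\|_1=4\varrho\sqrt{s'}$, that is, on the whole boundary of $\mathcal K$. By convexity, every minimizer lies in $x^*+\mathcal K$.\done

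\begin{thebibliography}{99}
\bibitem{BSSR} S.~Banerjee, R.~Srivastava, J.~Saunderson and A.~Rajwade. Correction of pooling matrix mis-specifications in compressed sensing based group testing. arXiv:2601.13641, 2026.
\bibitem{BSSR24} S.~Banerjee, R.~Srivastava, J.~Saunderson and A.~Rajwade. Robust non-adaptive group testing under errors in group membership specifications. arXiv:2409.05345, 2024.
\bibitem{BC} A.~Belloni and V.~Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.}, 39(1):82--130, 2011.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{DT} A.~Dalalyan and P.~Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. In \emph{NeurIPS}, 2019.
\bibitem{DGKLP} I.~Diakonikolas, C.~Gao, D.~M.~Kane, J.~Lafferty and A.~Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665, 2025.
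\bibitem{Dorfman} R.~Dorfman. The detection of defective members of large populations. \emph{Ann. Math. Statist.}, 14(4):436--440, 1943.
\bibitem{dOrsi} T.~d'Orsi, C.-H.~Liu, R.~Nasser, G.~Novikov, D.~Steurer and S.~Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966, 2021.
\bibitem{Erdos} P.~Erd\H os. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51:898--902, 1945.
\bibitem{FL} U.~Feige and A.~Lellouche. Quantitative group testing and the rank of random matrices. arXiv:2006.09074, 2020.
\bibitem{FB} M.~A.~Fischler and R.~C.~Bolles. Random sample consensus. \emph{Commun. ACM}, 24(6):381--395, 1981.
\bibitem{FW} S.~Floyd and M.~Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning}, 21:269--304, 1995.
\bibitem{HK} M.~Hahn-Klimroth and D.~Kaaser. Distributed reconstruction of noisy pooled data. arXiv:2204.07491, 2022.
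\bibitem{Halasz} G.~Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.}, 8:197--211, 1977.
\bibitem{KP} S.~Karmalkar and E.~Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055, 2018.
\bibitem{NV} H.~H.~Nguyen and V.~H.~Vu. Small ball probability, inverse theorems, and applications. arXiv:1301.0019, 2013.
\bibitem{ZL} H.~Zhang and P.~Li. Sparse recovery with shuffled labels: Statistical limits and practical estimators. arXiv:2303.11233, 2023.
\end{thebibliography}
\end{document}
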